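# The Feedback Loop of Statistical Discrimination Survives Optimal Learning

Claude

*Autonomous unpublished manuscript*

Baek and Makhdoumi showed that a firm whose ability to evaluate a group depends on its recent hires can abandon one of two identical groups. Their firm is myopic, and its learning rule is postulated. We ask whether any better firm avoids this outcome. Our firm is Bayesian, forgets nothing, is infinitely patient and may use any hiring policy. It learns a drifting high-dimensional skill model from the people it hires. For selective firms we solve this problem exactly in the large-dimension limit. First, there is a critical group size below which sustained hiring loses money under every policy. Optimal exploration lowers the myopic critical size by a factor of at most $e\approx2.718$, and this constant is sharp. Second, when identical groups of size $P$ compete for positions, there is an efficient hiring scale $h^*$ of order $\log^2P$. If capacity is below $h^*$, every optimal policy hires from a single group at almost all times. If capacity is $kh^*$, it hires from exactly $k$ groups. Discrimination between identical groups can therefore be a necessary property of the best possible learning algorithm.

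## 1. Introduction

A hiring algorithm learns only about the people it selects. If it knows little about a group, it finds few of that group's strong applicants, hires few of them, and continues to know little. The usual diagnosis is insufficient exploration. The usual remedy is a better algorithm or a temporary subsidy, which can improve both equality and efficiency (Li et al. 2020, Komiyama and Noda 2024).

**Discrimination when data age.** Baek and Makhdoumi argue that the picture changes when data become stale. They assume that the noise in a firm's evaluation of a group is a decreasing function of its recent hires from that group. They obtain an active steady state and an inactive one, and their simulations of a ridge-regression system behave similarly. However, their firm discards old data and places no value on learning. This leaves open whether the feedback loop is a defect of that firm or a property of the hiring problem itself. We show that it is a property of the problem.

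**Model summary.** We use the environment of their simulations. Skill is a linear function of $d$ features plus noise of variance $\sigma^2$, and it is observed only upon hiring. We let the coefficients drift, which is the only reason that data lose value. We then optimize over all policies. The parameter $P$ is the group size, and $\tau$ is the cost of a hire.

### 1.1. Summary of Results

**The myopic benchmark.** A myopic Bayesian firm has the two stable steady states found by Baek and Makhdoumi when $P$ exceeds an explicit size $P_{\rm my}(\tau)$. Below that size it abandons the group (Theorem 1).

**What patience can achieve.** A patient firm has its own explicit critical size $P_{\rm pa}(\tau)$, and
$$2\le P_{\rm my}(\tau)/P_{\rm pa}(\tau)\le e .$$
For $\tau\ge\tau_0(\sigma)$ we find the optimal long-run profit and an optimal policy, and we show that no policy sustains hiring profitably below $P_{\rm pa}$. For every $\tau$, this impossibility holds below $P_{\rm pa}/(1+\sigma^{-2})$ (Theorem 2).

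**Competition across groups.** With identical groups and limited capacity, an optimal firm hires from some groups at an efficient scale and ignores the others. For any fixed capacity, it hires from only one group once the applicant pools are large (Theorem 3).

**Extensions.** Any advantage in size decides which group is chosen. Under any positive discount rate, initial evaluation ability can decide whether a group is hired at all.

### 1.2. Implications

**Three ranges of group size.** Consider a selective firm.

- If $P>P_{\rm my}$, a sufficiently strong temporary quota has a permanent effect, even on a myopic firm.
- If $P_{\rm pa}<P<P_{\rm my}$, every temporary intervention on a myopic firm fails. A suitable permanent quota raises the firm's long-run profit.
- If $P<P_{\rm pa}$, sustained hiring has a sustained cost under every algorithm.

**Better algorithms need not produce parity.** Under competition, equal treatment of identical groups can lose a constant fraction of output forever. Where parity is wanted in this regime, it has to be required or paid for on a continuing basis.

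### 1.3. Related Literature

**Multi-armed bandit models.** The closest work besides Baek and Makhdoumi is Komiyama and Noda (2024). Their coefficients are fixed, exploration gives sublinear regret, and sublinear regret implies asymptotic parity between symmetric groups. Theorem 3 reverses this relation between efficiency and parity. Fudenberg and He (2026) give general conditions under which patience eliminates regret when the parameter does not change over time. Keller and Rady (1999) and Fryer and Harms (2017) solve experimentation problems with low-dimensional evolving states. Our problem is a restless bandit (Whittle 1988) in which the state of each arm is a spectral measure.

**Statistical discrimination.** The source of discrimination here is unequal information, as in Phelps (1972) and Cornell and Welch (1996). Norman (2003) shows that discrimination can be efficient, and Echenique and Li (2022) derive it from an employer's optimal attention. Both rely on workers' investments. Che et al. (2020) obtain discriminatory equilibria when buyers learn from ratings of sellers whose types change. We have a single decision maker, and applicants take no actions.

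**Increasing returns to information.** Nonconcavity in the value of information goes back to Radner and Stiglitz (1984). Van Nieuwerburgh and Veldkamp (2010) show that increasing returns lead to specialized learning. Farboodi and Veldkamp (2026) study increasing returns when depreciating data are a by-product of activity. We owe this intuition to that literature. Our contribution is the optimum over all policies for an explicit selective-labels problem, together with the sharp factor $e$ and the number of groups hired.

**Methods.** Singhvi et al. (2026) prove that, with fixed coefficients and a fixed number of selections, limiting posterior uncertainty does not depend on the policy, so that greedy selection is optimal. Proposition 1 is the analogous reduction with drift and an endogenous number of hires, and it uses the same posterior-norm identity. Stieltjes transforms were applied to random Riccati recursions by Vakili and Hassibi (2009). We use Proposition 1 and Lemma 1 as tools. The central step is Lemma 2, which constructs a storage function in the sense of Willems (1972).

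Section 2 gives the model, and Section 3 treats the myopic firm. Sections 4 and 5 contain the main results, and Section 6 contains extensions. All proofs are in the appendices.

## 2. Model

We first describe one group. Its coefficient vector $\beta_t\in\mathbb R^d$ is a stationary Ornstein–Uhlenbeck process,
$$d\beta_t=-\tfrac12\beta_t\,dt+dW_t,\qquad \beta_0\sim\mathcal N(0,I).$$
Applicant $j$ arrives at time $t_j=j/(Pd)$ with features $X_j\sim\mathcal N(0,I/d)$ and skill
$$S_j=\langle\beta_{t_j},X_j\rangle+\xi_j,\qquad \xi_j\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .$$
The process $\beta$, the features and the noises are independent. Thus $P$ is the number of applicants per feature in one unit of drift time.

**Observation and hiring rule.** The firm sees $X_j$ and decides whether to hire. If it hires, it observes $S_j$ and earns $S_j-\tau$, where $\tau>0$. A *policy* is any rule, possibly randomized, that uses the information observed so far.

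Under every policy, the posterior of $\beta_t$ is $\mathcal N(\hat\beta_t,\Sigma_t)$, as given by the Kalman filter. Between hires $\dot\Sigma=I-\Sigma$, and a hire adds $X_jX_j^\top/\sigma^2$ to $\Sigma^{-1}$. The *inferred skill* of applicant $j$ is $\langle\hat\beta_{t_j-},X_j\rangle$. The *myopic* policy hires when the inferred skill exceeds $\tau$.

**Initialization.** The matrix $\Sigma_0\preceq I$ is deterministic, and its spectral distribution converges to a measure $\mu_0$ as $d\to\infty$. *Ignorance* means $\Sigma_0=I$. From Section 4 on, we assume that $p_0:=\int\lambda^{-1}d\mu_0<\infty$. This holds for every state reached from ignorance.

**Notation.** Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $m=\phi/\bar\Phi$. For $0<h<P$, put
$$\zeta(h)=\bar\Phi^{-1}(h/P),\qquad M(h)=m(\zeta(h)),\qquad b(h)=hM(h),$$
with $b(0)=b(P)=M(P)=0$. So $M(h)$ is the mean of the top fraction $h/P$ of a standard normal population.

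### 2.1. Discussion of Dynamics

Let $N_d(t)$ be the number of hires up to time $t$, and let $U_d(t)$ be their total inferred skill, both divided by $d$. Expected profit divided by $d$ is $\mathbb E[U_d-\tau N_d]$. Define
$$g_d(t,z)=d^{-1}\operatorname{tr}\,\Sigma_t(I+z\Sigma_t)^{-1},\qquad z\ge0.$$

**Proposition 1.** *For any sequence of policies, $(N_d,U_d,g_d)$ is tight for locally uniform convergence. Almost surely, every limit is Lipschitz in time and has the following properties. The hiring intensity $h_t=N'(t)$ lies in $[0,P]$. There are probability measures $\mu_t$ on $[0,1]$ with $g(t,z)=\int\frac{\lambda}{1+z\lambda}\,d\mu_t$, and*
$$\partial_tg=\Big(\frac{h_t}{\sigma^2+g}-z(1+z)\Big)\partial_zg+1-(1+2z)g. \tag{1}$$
*With $K_t=1-g(t,0)$, we have $U'(t)\le\sqrt{K_t}\,b(h_t)$.*

*Conversely, every measurable $h:[0,\infty)\to[0,P]$ is attained, with equality in the last bound. The myopic policy has $h_t=P\bar\Phi(\tau/\sqrt{K_t})$.*

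We call such a pair $(h,g)$ a *path* and $K_t$ the *evaluation ability*. Inferred skills are distributed as $\mathcal N(0,K_t)$, so $K_t$ corresponds to $1/(1+\sigma_t^2)$ in Baek and Makhdoumi. Unlike their variable, $K_t$ does not determine its own future. The state is the whole function $g(t,\cdot)$.

The *output* of a path is $\int_0^T\sqrt{K_t}\,b(h_t)\,dt$, and its *profit* $\Pi(T)$ is output minus $\tau N(T)$. The variables $N_d(T)$ and $U_d(T)$ are uniformly integrable. Hence an upper bound for all paths also bounds the limiting expected payoff of all policies. Throughout, $d\to\infty$ is taken before $T\to\infty$.

## 3. Steady State Convergence Analysis

Put $\ell(x)=\log(\sigma^2+x)$ and $D(x)=(1-x)^2/(4x)$.

**Lemma 1.** *Under a constant intensity $h\ge0$, all paths converge to a unique stationary state $g^h$. Its evaluation ability satisfies $K(0)=0$ and, for $h>0$,*
$$h\,\ell\big(1-K(h)\big)=\min_{0<\gamma\le1}\{h\,\ell(\gamma)+D(\gamma)\}. \tag{2}$$
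*The elasticity $\eta(h)=hK'(h)/K(h)$ decreases strictly from $1$ to $0$. Moreover, $K(h)\sim h/(1+\sigma^2)$ as $h\to0$, and $\eta(h)\sim\sigma/(2\sqrt h)$ as $h\to\infty$.*

Define the myopic critical size by
$$P_{\rm my}(\tau)=\min_{h>0}\frac{h}{\bar\Phi\big(\tau/\sqrt{K(h)}\big)} .$$

**Theorem 1.** *Consider the myopic firm.*

- *If $P<P_{\rm my}$, then $h_t\to0$ from every initial state.*
- *If $P>P_{\rm my}$, the equation $h=P\bar\Phi(\tau/\sqrt{K(h)})$ has exactly two positive roots $h_-<h_+$. From the state $g^{h_0}$, we have $h_t\to0$ if $h_0<h_-$, and $h_t\to h_+$ if $h_0>h_-$. From any state, imposing a constant intensity above $h_-$ for a long enough finite time leads to $h_t\to h_+$.*

The threshold behavior found by Baek and Makhdoumi thus holds under exact Bayesian learning with perfect memory. We next remove myopia.

## 4. Optimal Hiring from One Group

In the steady state with intensity $h$, the average skill of a hire is $y(h)=\sqrt{K(h)}\,M(h)$. Hiring more improves evaluation but reaches deeper into the pool:
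$$2\,\frac{d\log y}{d\log h}=\eta(h)-\alpha(h),\qquad \alpha(h):=\frac{2\,(M(h)-\zeta(h))}{M(h)} . \tag{3}$$
The function $\alpha$ increases from $0$ to $\infty$. Hence $y$ has a unique maximizer $h^*=h^*(P)$, which we call the *efficient scale*. Write $y^*(P)=y(h^*)$, and define
$$P_{\rm pa}(\tau)=\min_{h>0}\frac{h}{\bar\Phi\big(m^{-1}(\tau/\sqrt{K(h)})\big)} .$$
By construction, $y^*(P)-\tau$ has the sign of $P-P_{\rm pa}(\tau)$. So some constant intensity is profitable in the long run exactly when $P>P_{\rm pa}$.

A general policy could do other things. For example, it could learn in bursts and then hire very selectively while its knowledge lasts. Our first main result covers all policies.

**Theorem 2.** *There is a constant $\tau_0=\tau_0(\sigma)$ such that the following hold.*

*(a) For every $\tau$, we have $2\le P_{\rm my}/P_{\rm pa}\le e$. The ratio tends to $e$ as $\tau\to\infty$.*

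*(b) Suppose that $P<P_{\rm pa}/(1+\sigma^{-2})$, or that $\tau\ge\tau_0$ and $P<P_{\rm pa}$. Then there are $B,c>0$ such that every path satisfies*
$$\Pi(T)\le B-c\,N(T)\qquad\text{for all }T.$$

*(c) Suppose that $\tau\ge\tau_0$. For every $P$, the optimal long-run average profit is*
$$V=\max_{0\le h\le P}h\,\big(y(h)-\tau\big),$$
*and there is a $B$ such that $\Pi(T)\le VT+B$ on every path. If $P>P_{\rm pa}$, the maximizer $n$ is unique, and it is optimal to hire the top fraction $n/P$ by inferred skill at all times. The cutoff of this policy converges to $\tau-\tfrac12y(n)\eta(n)<\tau$.*

Under (b), a firm whose cumulative losses stay bounded hires only a finite total mass from the group over the infinite horizon.

The difficulty is that the state is infinite-dimensional and the objective is not concave. The next lemma overcomes both by assigning a bounded value $\kappa\Psi_t$ to the firm's knowledge.

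**Lemma 2.** *There is a constant $M_0=M_0(\sigma)$ with the following property. Let $n\in(0,P)$ satisfy $M(n)\ge M_0$, and put $s=(\alpha(n)-\eta(n))_+$. Let $J=[0,P]$ if $n\ge h^*$, and let $J=[0,n]$ otherwise. Then, on every path with $h_t\in J$ and for almost every $t$,*
$$\sqrt{K_t}\,b(h_t)\le y(n)\Big[h_t+\frac s2(n-h_t)\Big]+\kappa\dot\Psi_t-\Gamma(h_t,K_t). \tag{4}$$
*Here $\kappa>0$ is a constant, and $\Psi_t$ is Lipschitz and bounded uniformly over times and paths. The function $\Gamma:J\times[0,1)\to[0,\infty)$ is continuous, depends only on $(\sigma,P,n)$, and tends to $\infty$ as $K\to1$. It can vanish only at $(n,K(n))$ and $(0,0)$.*

## 5. Competition Across Groups

Now let there be $G\ge2$ independent copies of the group, each of size $P$. The firm maximizes the total skill of its hires subject to a capacity $C$. Specifically, it may hire at most $Cd(t-t')+d^{2/3}$ applicants in any interval $[t',t]$. Proposition 1 applies to each group, and in the limit the constraint is $\sum_ih^i_t\le C$. A path is *optimal* if its average output converges to the largest possible long-run value.

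**Theorem 3.** *As $P\to\infty$, we have $h^*(P)\sim\frac{\sigma^2}{4}\log^2P$. There are constants $P_0,q_0>0$, depending only on $\sigma$, such that the following holds for $P\ge P_0$. Suppose that*

- *(a) $C\le h^*$ and $k=1$; or*
- *(b) $C=kh^*$ for an integer $k\le G$; or*
- *(c) $Gh^*\le C\le Gq_0P$ and $k=G$.*

*Put $n=C/k$. Then the optimal long-run average output is $Cy(n)$. It is attained by hiring at intensity $n$ from $k$ groups and hiring no one from the others.*

*Every optimal path has this form at almost all times. Precisely, let $T_\delta$ be the time in $[0,T]$ during which it is not true that $k$ groups have $(h^i_t,K^i_t)$ within $\delta$ of $(n,K(n))$ and the others are within $\delta$ of $(0,0)$. For each $\delta>0$ there are $B,c_\delta>0$ such that, on every path,*
$$\text{output on }[0,T]\ \le\ Cy(n)\,T+B-c_\delta T_\delta . \tag{5}$$

*Finally, let $C\in[h^*,Gh^*]$ be arbitrary, and let $0<\delta<h^*$. On every optimal path, the long-run average number of groups with intensity above $\delta$ is at most $C/(h^*-\delta)+B_\delta$, where $B_\delta$ does not depend on $C$ or $G$.*

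**Larger pools lead to exclusion.** Since $h^*\to\infty$, case (a) applies to any fixed capacity once $P$ is large. Splitting capacity equally among the groups then yields the fraction $y(C/G)/y(C)$ of optimal output. As $P\to\infty$, this fraction tends to $\sqrt{K(C/G)/K(C)}$, which is close to $G^{-1/2}$ for small $C$.

**Exclusion lasts.** By (1), $K_t$ is Lipschitz. Moving a group between the two states therefore adds a fixed amount to $T_\delta$. By (5), an optimal path makes only $o(T)$ such changes by time $T$.

## 6. Extensions

### 6.1. What If Group Sizes Differ?

Theorem 3 does not say which group is chosen. Any difference in size settles this.

**Proposition 2.** *Suppose that group 1 has size $P\ge P_0$, all other groups are strictly smaller, and $C\le h^*(P)$. On every optimal path, the share of hires from group 1 tends to one.*

### 6.2. What If the Firm Discounts?

The long-run average criterion ignores the one-time cost of learning about an unfamiliar group. Any discounting makes that cost matter.

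**Proposition 3.** *Let $P\ge P_0$, and fix any discount rate $r>0$. There is a $c>0$ such that the following holds for all $\tau\in(y^*(P)-c,\,y^*(P))$. From ignorance, every path with positive total hiring has negative discounted profit. From the state $g^{h^*}$, hiring at intensity $h^*$ earns a positive profit flow forever.*

## 7. Conclusion

The feedback loop requires neither myopia nor a flawed learning rule. It is enough that labels come from hires and that the relation between features and skill changes over time. For selective firms, patience lowers the critical group size by a factor of at most $e$. When positions are scarce, optimal learning requires exclusion.

Our exact optimality results need $\tau\ge\tau_0$ or $P\ge P_0$, and we have not optimized these constants. For smaller $\tau$, we locate the patient firm's critical size only within the factor $1+\sigma^{-2}$. We also assume Gaussian features and, as in the baseline model of Baek and Makhdoumi, no transfer of information across groups.

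## References

J. Baek and A. Makhdoumi. The feedback loop of statistical discrimination. Working paper.

Y.-K. Che, K. Kim, and W. Zhong. Statistical discrimination in ratings-guided markets. arXiv:2004.11531, 2020.

B. Cornell and I. Welch. Culture, information, and screening discrimination. *Journal of Political Economy*, 104(3), 1996.

F. Echenique and A. Li. Rationally inattentive statistical discrimination: Arrow meets Phelps. arXiv:2212.08219, 2022.

M. Farboodi and L. Veldkamp. A model of the data economy. Manuscript, June 2026. Earlier version: NBER Working Paper 28427.

R. G. Fryer Jr. and P. Harms. Two-armed restless bandits with imperfect information: Stochastic control and indexability. arXiv:1506.07291, 2017.

D. Fudenberg and K. He. Patient learning in endogenous environments. arXiv:2611.37896, 2026.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10(4), 1960.

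G. Keller and S. Rady. Optimal experimentation in a changing environment. *Review of Economic Studies*, 66(3), 1999.

J. Komiyama and S. Noda. On statistical discrimination as a failure of social learning: A multiarmed bandit approach. *Management Science*, 2024.

D. Li, L. R. Raymond, and P. Bergman. Hiring as exploration. NBER working paper, 2020.

P. Norman. Statistical discrimination and efficiency. *Review of Economic Studies*, 70(3), 2003.

E. S. Phelps. The statistical theory of racism and sexism. *American Economic Review*, 62(4), 1972.

R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.

P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

A. Vakili and B. Hassibi. On the steady-state performance of Kalman filtering with intermittent observations for stable systems. *IEEE Conference on Decision and Control*, 2009.

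S. Van Nieuwerburgh and L. Veldkamp. Information acquisition and under-diversification. *Review of Economic Studies*, 77(2), 2010.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

J. C. Willems. Dissipative dynamical systems, part I. *Archive for Rational Mechanics and Analysis*, 45, 1972.

## Appendix A: Proofs for Sections 2 and 3

We use two standard facts throughout.

First, $m$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Its derivative $m'(\zeta)=m(\zeta)(m(\zeta)-\zeta)$ lies in $(0,1)$ and tends to $1$ as $\zeta\to\infty$. In particular, $\bar\Phi$ is log-concave, $m(\zeta)-\zeta$ is positive and decreasing, and
$$\frac{d\zeta}{d\log h}=-\frac1M,\qquad\frac{dM}{d\log h}=-(M-\zeta).$$
This gives (3) and the monotonicity of $\alpha$.

Second, at each Lebesgue point of $h$, equation (1) holds for all $z$ at once. A maximum or minimum over $z$ of uniformly Lipschitz functions of $t$ is Lipschitz. Wherever it is differentiable, its derivative equals that of any differentiable member that attains it.

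### Proof of Proposition 1

Let $a_j\in\{0,1\}$ be the hiring decision, and let $R=\Sigma(I+z\Sigma)^{-1}\preceq I$. Between hires,
$$\partial_tg_d=d^{-1}\operatorname{tr}\,(I-\Sigma)(I+z\Sigma)^{-2}=1-(1+2z)g_d-z(1+z)\partial_zg_d .$$
Since $R^{-1}=\Sigma^{-1}+zI$, the Sherman–Morrison formula shows that $g_d$ jumps at time $t_j$ by
$$-\frac{a_j}{d}\cdot\frac{X_j^\top R^2X_j}{\sigma^2+X_j^\top RX_j}\in[-1/d,0].$$
Given the past, $X_j^\top R^2X_j$ and $X_j^\top RX_j$ have means $-\partial_zg_d$ and $g_d$, and variances at most $2/d$. Replacing them by their means changes the ratio by $O(d^{-1/2})$ in $L^1$. As $a_j\le1$, the total error on $[0,T]$ is $O(d^{-1/2})$ under every policy.

The functions $N_d$ and $g_d$ are Lipschitz in $t$ up to $O(1/d)$. The functions $g_d$ and $\partial_zg_d$ are uniformly Lipschitz in $z$. This gives tightness, and (1) holds in integrated form in every limit.

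The inferred skill equals $d^{-1/2}|\hat\beta|\,Z_j$, where $Z_j$ is standard normal and independent of the past. (If $\hat\beta=0$, define $Z_j$ using any fixed direction.) The variable $|\beta_t|^2/d$ has mean $1$ and variance $2/d$, and its posterior mean is $|\hat\beta_t|^2/d+g_d(t,0)$. Therefore
$$\mathbb E\,\big|\,|\hat\beta_t|^2/d-(1-g_d(t,0))\big|\le\sqrt{2/d}.$$
So in $U_d$ we may replace $d^{-1/2}|\hat\beta|$ by $\sqrt{1-g_d(t_j-,0)}$, at a cost of $o(1)$ in $L^1$. The increments are then bounded by those of $d^{-1}\sum|Z_j|$, which gives tightness and uniform integrability.

For each $\zeta$, we have $a_jZ_j\le\zeta a_j+(Z_j-\zeta)_+$. The martingale law of large numbers gives
$$U'\le\sqrt{K}\,\big[\zeta h+P\,\mathbb E(Z-\zeta)_+\big]$$
for all rational $\zeta$. The infimum of the bracket is $b(h)$.

For the converse, hire when $Z_j>\bar\Phi^{-1}(q_j)$, where $q_j$ is the average of $h/P$ over $[t_{j-1},t_j]$. The same law of large numbers gives intensity $h$ and equality. Finally, the myopic policy hires with conditional probability $\bar\Phi(\tau\sqrt d/|\hat\beta|)$, which is a Lipschitz function of $|\hat\beta|^2/d$. This gives the last claim. ∎

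### A comparison principle

**Lemma 3.** *Let $h,\tilde h$ take values in $[0,\bar h]$, and let $Z(1+Z)\ge\bar h/\sigma^2$. Let $(\tilde h,\tilde g)$ be a path. Let $g\ge0$ have the same regularity and satisfy (1) with intensity $h$ and with "$\le$" in place of "$=$". Suppose that, for some constant $A$,*
$$\tilde h_t\le h_t+A\,\big(g(t,0)-\tilde g(t,0)\big)_+ .$$
*If $g\le\tilde g$ on $[0,Z]$ at time $0$, then this holds at all times.*

*Proof.* Put $w=g-\tilde g$ and $\Delta(t)=\max_{[0,Z]}w_+$. Then
$$\partial_tw\le\Big(\frac h{\sigma^2+g}-z(1+z)\Big)\partial_zw+\Big(\frac{\tilde h}{\sigma^2+\tilde g}-\frac h{\sigma^2+g}\Big)|\partial_z\tilde g|-(1+2z)w.$$
At a positive maximum of $w$, the first term is nonpositive. Indeed, $\partial_zw=0$ at an interior maximum, and the coefficient is nonnegative at $z=0$ and nonpositive at $z=Z$. Since $|\partial_z\tilde g|\le1$, we obtain $\Delta'\le(A\sigma^{-2}+\bar h\sigma^{-4})\Delta$ almost everywhere. Gronwall's inequality gives $\Delta=0$. ∎

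### Proof of Lemma 1

*Convergence.* The smallest and largest states are $g=0$ and $g=1/(1+z)$. By Lemma 3, the paths starting from them bracket all others. Comparing each of these two paths with its time shifts shows that it is monotone in $t$. Pointwise convergence of $g$ implies weak convergence of $\mu_t$, and hence convergence of $\partial_zg$. So both limits are stationary. Define
$$H(z,\gamma)=h\,\ell(\gamma)+z-z(1+z)\gamma .$$
The right side of (1) is the total $z$-derivative of $H(z,g(t,z))$. A stationary state with $v=g(0)$ therefore satisfies
$$H(z,g(z))=h\,\ell(v)\qquad\text{for all }z\ge0. \tag{6}$$
For $h=0$, this gives $g=1/(1+z)$. Assume from now on that $h>0$. Direct substitution shows that
$$H(z,\gamma)=h\,\ell(\gamma)+D(\gamma)\qquad\text{when }\gamma=1/(1+2z). \tag{7}$$

By (6), $(1+z)g(z)\to1$ as $z\to\infty$. Since $g(0)\le1$, there is a $z$ with $g(z)=1/(1+2z)$. By (7), this proves "$\ge$" in (2).

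Conversely, the minimizer $\gamma$ in (2) is interior and solves
$$h=\frac{(\sigma^2+\gamma)(1-\gamma^2)}{4\gamma^2}. \tag{8}$$
For $z=(1-\gamma)/(2\gamma)$, this says that $h\ell'(\gamma)=z(1+z)$. So $\gamma$ maximizes the concave function $H(z,\cdot)$, and (6) and (7) give "$\le$".

Thus $v$ is determined. For large $z$, the function $H(z,\cdot)$ is strictly decreasing, so (6) determines $g(z)$. By analyticity, the stationary state is unique.

*Shape.* The right side of (8) decreases strictly from $\infty$ to $0$ on $(0,1)$. Put
$$\theta=\frac{D(\gamma)}h=\frac{1-\gamma}{1+\gamma}\cdot\frac{\gamma}{\sigma^2+\gamma}\in(0,1).$$
Write $v(h)=1-K(h)$. By (2) and the envelope theorem,
$$\sigma^2+v=(\sigma^2+\gamma)e^\theta,\qquad\frac{d\,\ell(v(h))}{d\log h}=-\theta,\qquad\eta=\frac{\theta\,(\sigma^2+v)}{K}. \tag{9}$$
Substitution gives
$$\frac1\eta=e^{-\theta}\,\frac{1+\gamma}\gamma-\frac{1-e^{-\theta}}\theta ,$$
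and hence
$$\frac{d}{d\gamma}\frac1\eta=-e^{-\theta}\Big\{\frac1{\gamma^2}+\frac{d\theta}{d\gamma}\Big[\frac{1+\gamma}\gamma-\frac{e^\theta-1-\theta}{\theta^2}\Big]\Big\}.$$
The square bracket lies in $(0,(1+\gamma)/\gamma)$, and $d\theta/d\gamma>-2/(1+\gamma)^2$. So the expression in braces exceeds $\gamma^{-2}-2/(\gamma(1+\gamma))$, which is positive. Therefore $\eta$ increases in $\gamma$ and decreases in $h$.

As $\gamma\to1$, we have $h\sim(1+\sigma^2)(1-\gamma)/2$, $K\sim(1-\gamma)/2$ and $\eta\to1$. As $\gamma\to0$, we have $h\sim\sigma^2/(4\gamma^2)$ and $\eta\sim\gamma$. The explicit formulas also give
$$\frac{d\log\theta}{d\log h}\to-\frac12\qquad\text{as }h\to\infty, \tag{10}$$
which we use below. ∎

### Proof of Theorem 1

Let $\Lambda(h)=P\bar\Phi(\tau/\sqrt{K(h)})$. By Lemma 1, $K^{-1/2}$ is strictly convex in $\log h$. Since $\log\bar\Phi$ is concave and strictly decreasing, $\log(\Lambda(h)/h)$ is strictly concave in $\log h$. It tends to $-\infty$ at both ends. So $\Lambda$ has no positive fixed point if $P<P_{\rm my}$. If $P>P_{\rm my}$, it has exactly two, and $\Lambda(h)>h$ precisely between them.

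The myopic intensity is a nonincreasing Lipschitz function of $g(t,0)$, so Lemma 3 preserves the order of myopic paths. The path from $g=0$ is monotone. It therefore converges to $g^h$ for a fixed point $h$ of $\Lambda$, and by comparison this is the largest fixed point. This proves the first claim.

Now start from $g^{h_0}$, and suppose that $\Lambda(h_0)\ge h_0$. Lemma 3 gives $g(t,\cdot)\le g^{h_0}$. Comparison with time shifts then shows that $g$ decreases in $t$. Its limit corresponds to a fixed point, and it cannot cross a stationary myopic path. So $h_t$ tends to the smallest fixed point that is at least $h_0$. The case $\Lambda(h_0)\le h_0$ is symmetric.

For the last claim, let the imposed intensity be $h_0>h_-$, and choose $h'\in(h_-,h_0)$. Lemma 3 gives $g^{h_0}\le g^{h'}$. The inequality is strict at $z=0$, because $K$ is strictly increasing. Equality at some $z>0$ would force equal derivatives there. Then (1) would give $(h_0-h')\partial_zg^{h'}=0$, which is impossible. Hence, after a finite time, $g\le g^{h'}$ on $[0,Z]$. Once the quota is lifted, the path lies on $[0,Z]$ between the myopic paths from $0$ and from $g^{h'}$. The intensities of both tend to $h_+$. ∎

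## Appendix B: Proofs for Section 4

### B.1. A Bound on Knowledge

Given a path, let $p_t$ solve $\dot p=h_t/\sigma^2-p(p-1)$, starting from $p_0$. Then
$$1\le p_t\le\bar p:=\max\{p_0,\,1+\sqrt P/\sigma\}.$$
The function $1/(z+p_t)$ satisfies (1) with $\sigma^2$ in place of $\sigma^2+g$. It therefore satisfies (1) with "$\le$". By Jensen's inequality, it starts below $g$. Lemma 3 gives
$$g(t,z)\ge\frac1{z+p_t}\ge\frac1{z+\bar p}. \tag{11}$$

### B.2. Proof of Lemma 2

**Step 1: the storage function.** Let $v_t=g(t,0)$ and
$$F(t,z)=\int_0^zg(t,z')\,dz'=\int\log(1+z\lambda)\,d\mu_t.$$
Integrating (1) in $z$ gives $\partial_tF=H(z,g(t,z))-h_t\ell(v_t)$, where $H$ is evaluated at the intensity $h_t$. Define
$$\Psi_t=\min_{0\le z\le\bar p}\Big\{F(t,z)-\tfrac12\log(1+2z)\Big\}\in\big[-\tfrac12\log(1+2\bar p),\,0\big].$$
The $z$-derivative of the expression in braces is $g-1/(1+2z)$. It is nonpositive at $0$, and by (11) it is positive at $\bar p$. So it vanishes at every minimizer $z_t$. Put $\gamma_t=g(t,z_t)\in(0,v_t]$. By (7), for almost every $t$,
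$$\dot\Psi_t=D(\gamma_t)-h_t\big[\ell(v_t)-\ell(\gamma_t)\big]. \tag{12}$$

**Step 2: reduction to a static inequality.** Write $K_n,v_n,M_n,y,\alpha,\eta$ for the steady-state quantities at $n$. Set $\nu=(\sigma^2+v_n)/K_n$ and $\kappa=y\nu/2$. For $0<\gamma\le v\le1$, define
$$L(h,v,\gamma)=\sqrt{1-v}\,b(h)+\kappa\big\{h[\ell(v)-\ell(\gamma)]-D(\gamma)\big\},$$
$$\Gamma(h,1-v)=y\Big[h+\frac s2(n-h)\Big]-\max_{0<\gamma\le v}L(h,v,\gamma).$$
Then (4) follows from (12). The function $\Gamma$ is continuous and tends to $\infty$ as $v\to0$, because $D(\gamma)\to\infty$ as $\gamma\to0$. It remains to show that $\Gamma\ge0$ and to locate its zeros.

At $h=0$, we have $\Gamma\ge\kappa D(v)$, which is positive unless $v=1$. For $h>0$, put $u=\log(n/h)$ and
$$f_1(u)=\frac{M(h)^2}{M_n^2}-1,\qquad f_2(u)=\nu\big[\ell(v(h))-\ell(v_n)\big].$$
We use the arithmetic–geometric mean inequality, the concavity of $\ell$, and (2), respectively:
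$$\sqrt{1-v}\,M(h)\le\frac y2\Big[\frac{1-v}{K_n}+\frac{M(h)^2}{M_n^2}\Big],$$
$$\nu[\ell(v)-\ell(v_n)]\le1-\frac{1-v}{K_n},\qquad \ell(\gamma)+\frac{D(\gamma)}h\ge\ell(v(h)).$$
Together these give $L/h\le y\,[1+(f_1-f_2)/2]$, and so
$$\Gamma\ge\frac{yh}2\big[f_2(u)+s(e^u-1)-f_1(u)\big].$$
At $h=n$ the right side is zero, and equality in the first of the three inequalities forces $1-v=K_n$. For $h\ne n$, it suffices to prove
$$f_1(u)<f_2(u)+s(e^u-1). \tag{13}$$
This can fail for very small $h$, which we treat separately in Step 3.

Take $M_0^2\ge60$, and take $M_0$ large enough that $\alpha M_n^2=2m'(\zeta(n))\ge1$. Writing $M=M(h)$ and $\zeta=\zeta(h)$, we have
$$0<f_1'=\frac{2M(M-\zeta)}{M_n^2}<\frac2{M_n^2}\le2\alpha,\qquad f_1'(0)=\alpha, \tag{14}$$
$$f_1''=\frac2{M_n^2}\big[(M-\zeta)^2+M(M-\zeta)-1\big]\le\frac{2\alpha}{M^2}. \tag{15}$$
By (9), $f_2'=\nu\theta(h)>0$ and $f_2'(0)=\eta$. Also $f_1(0)=f_2(0)=0$.

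We now choose constants $\varepsilon,h_1,n_1$ and finally $M_0$, in this order. Each depends only on $\sigma$.

**Step 3: the range $h\le\varepsilon\min(n,1/n)$.** Let $\varepsilon<1$, and put $x=h/\min(n,1)\le\varepsilon$. In this range $0<u\le2\log(1/x)$. So (14) gives $M(h)^2/M_n^2\le1+4\log(1/x)$. The elasticity of $K$ lies in $(0,1)$, so $K_n\ge K(1)\min(n,1)$. That is, $K_n/h\ge K(1)/x$.

Put $w=(1-\gamma)/K_n$. Since $\gamma\le v\le1$, we have
$$1-v\le1-\gamma,\qquad\ell(v)-\ell(\gamma)\le\frac{1-\gamma}{\sigma^2},\qquad D(\gamma)\ge\frac{(1-\gamma)^2}4 .$$
Using $\sigma^2\le\nu K_n\le1+\sigma^2$, we obtain
$$\frac L{yh}\le\sup_{w\ge0}\Big\{\sqrt{w\,(1+4\log(1/x))}+\frac{1+\sigma^2}{2\sigma^2}\,w-\frac{\sigma^2K(1)}{8x}\,w^2\Big\}.$$
The supremum is $O\big((x\log^2(1/x))^{1/3}\big)$ as $x\to0$. Fix $\varepsilon$ so that it is at most $1/2$ for all $x\le\varepsilon$. In this range, therefore,
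$$\Gamma\ge yh/2>0. \tag{16}$$

**Step 4: the remaining range when $n\ge n_1$.** By (10), there is an $h_1\ge1$ such that $d\log\theta/du\ge1/3$ whenever $h\ge h_1$. Let $\psi(u)=3(e^{u/3}-1)$, and note that $\psi(u)\le e^u-1$ for all real $u$. Choose $n_1>h_1$ such that
$$2\log(n^2/\varepsilon)<\psi\big(\log(n/h_1)\big)\qquad\text{for all }n\ge n_1. \tag{17}$$

First suppose that $h\ge h_1$. Then $f_2'\ge\eta e^{u/3}$ for $u\ge0$, and $f_2'\le\eta e^{u/3}$ for $u\le0$. In both cases $f_2\ge\eta\psi$. Hence
$$f_2(u)+s(e^u-1)\ge(\eta+s)\psi(u)\ge\alpha\psi(u). \tag{18}$$
For $u\ge0$, the last inequality holds because $\eta+s\ge\alpha$. Negative $u$ occurs only when $n\ge h^*$, and then $\eta+s=\alpha$.

For $u\ge-6$, (14) gives $M^2\ge M_n^2-12\ge48$. In particular, $ne^6<P$. By (15),
$$f_1''\le\frac\alpha{24}<\frac{\alpha e^{-2}}3\le\alpha\psi''.$$
The functions $f_1$ and $\alpha\psi$ agree to first order at $0$. So $f_1<\alpha\psi$ for all nonzero $u\ge-6$. For $u<-6$,
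$$f_1(u)\le f_1(-6)\le-6\alpha+\tfrac34\alpha<-3\alpha<\alpha\psi(u).$$
This proves (13) for $h\ge h_1$.

Next suppose that $\varepsilon/n\le h\le h_1$. By (14), $f_1\le2\alpha\log(n^2/\varepsilon)$. The right side of (13) increases in $u$, so by (18) it is at least $\alpha\psi(\log(n/h_1))$. Now (17) gives (13).

**Step 5: the remaining range when $n<n_1$.** Enlarge $M_0$ so that
$$\frac2{M_0^2}<\frac{\sigma^2}{1+\sigma^2}\cdot\frac{\varepsilon\,\eta(n_1)}{n_1^2}.$$
Then $\alpha<2/M_0^2<\eta(n_1)<\eta$. So $n<h^*$, and only $h\le n$ needs to be considered. In the remaining range, $h/n\ge\varepsilon/n_1^2$. Using (9) and $K(h)/K_n\ge h/n$, we get
$$f_2'=\frac{\sigma^2+v_n}{\sigma^2+v(h)}\,\eta(h)\,\frac{K(h)}{K_n}\ge\frac{\sigma^2}{1+\sigma^2}\cdot\frac{\varepsilon\,\eta(n_1)}{n_1^2}>f_1'.$$
Integrating from $0$ gives (13). ∎

### B.3. Proof of Theorem 2

**Part (a).** Let $c=\tau/\sqrt{K(h)}$ and $\zeta=m^{-1}(c)$, so that $c=\mathbb E[Z\mid Z>\zeta]$ for a standard normal $Z$. It suffices to bound $\bar\Phi(\zeta)/\bar\Phi(c)$ uniformly in $h$.

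The upper bound is the log-concave form of Grünbaum's (1960) inequality. Given $Z>\zeta$, the variable $\bar\Phi(Z)/\bar\Phi(\zeta)$ is uniform on $(0,1)$. By Jensen's inequality,
$$\log\bar\Phi(c)\ge\mathbb E[\log\bar\Phi(Z)\mid Z>\zeta]=\log\bar\Phi(\zeta)-1.$$

For the lower bound, let $c_0$ be the median of $Z$ given $Z>\zeta$. Then $c_0>0$, so $\phi(c_0-x)\ge\phi(c_0+x)$ for $x\ge0$. The distance from $c_0$ is therefore stochastically smaller on the lower half of this conditional distribution than on the upper half. Hence $c\ge c_0$, and $\bar\Phi(c)\le\bar\Phi(\zeta)/2$.

Finally,
$$\log\frac{\bar\Phi(\zeta)}{\bar\Phi(c)}=\int_\zeta^cm(x)\,dx\ge m(\zeta)\big(m(\zeta)-\zeta\big).$$
Since $c\ge\tau$, the right side tends to $1$ uniformly in $h$ as $\tau\to\infty$.

**Part (b), first case.** Put $\rho=1+\sigma^{-2}$ and $\tau'=y^*(\rho P)$. By assumption, $\tau'<\tau$. For $p\ge1$, let $k(p)=1-1/p$ and $n(p)=\sigma^2p(p-1)$. By Section B.1, $K_t\le k(p_t)$ and $h_t-n(p_t)=\sigma^2\dot p_t$.

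In a stationary state, (1) at $z=0$ gives
$$1-v=\frac{h\int\lambda^2d\mu}{\sigma^2+v}\ge\frac{hv^2}{1+\sigma^2}.$$
Taking $h=\rho\,n(p)$ shows that $K(\rho\,n(p))\ge k(p)$. The value of $M$ does not change when intensity and group size are both multiplied by $\rho$. So $\sqrt{k(p)}\,M(n(p))\le\tau'$ whenever $0<n(p)\le P$.

Let $\hat b(h)=b(\min(h,P/2))$. Since $b'=\zeta$, this function is concave, continuously differentiable on $(0,\infty)$, and at least $b$. Because $\sqrt{k(p)}/n(p)$ is decreasing, we have $\sqrt{k(p)}\,\hat b(n(p))\le\tau'n(p)$ for all $p\ge1$. By concavity, with $k=k(p_t)$ and $n=n(p_t)$,
$$\sqrt{K_t}\,b(h_t)-\tau'h_t\le\big(\sqrt k\,\hat b'(n)-\tau'\big)(h_t-n)=\sigma^2\big(\sqrt k\,\hat b'(n)-\tau'\big)\dot p_t .$$
The product $\sqrt k\,\hat b'(n)$ tends to $0$ as $p\to1$, and with this value the inequality also holds at $p=1$. So the right side is a continuous function of $p_t\in[1,\bar p]$ multiplied by $\dot p_t$. Its integral is bounded by a constant $B$. Hence $\Pi(T)\le B-(\tau-\tau')N(T)$.

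**Part (b), second case.** Let $\tau_0=M_0+1$. Choose $\tau'$ with $\max\{y^*(P),M_0\}<\tau'<\tau$, and put $P'=P_{\rm pa}(\tau')>P$. Equation (1) does not involve the group size, and $b$ increases with it. So we may apply Lemma 2 with size $P'$ and $n=h^*(P')$. Here $M(n)\ge y(n)=\tau'$ and $s=0$. Integrating (4) gives $\Pi(T)\le B-(\tau-\tau')N(T)$.

**Part (c).** If $P\le P_{\rm pa}$, the preceding argument with $\tau'=\tau$ gives $\Pi(T)\le B$. In this case $V=0$, which is attained by not hiring.

If $P>P_{\rm pa}$, then $V>0$. Any maximizer $n$ is interior and has $M(n)\ge y(n)>\tau$. By (3), the first-order condition is
$$y(n)\Big[1-\frac{\alpha(n)-\eta(n)}2\Big]=\tau.$$
Hence $s>0$ and $n>h^*$. The first term on the right of (4) then equals $V+\tau h_t$. Integrating gives
$$\Pi(T)\le VT+B-\int_0^T\Gamma(h_t,K_t)\,dt.$$
By Lemma 1, the constant intensity $n$ attains $V$. Since $\Gamma>0$ at every other positive intensity, the maximizer is unique. The cutoff converges to $\sqrt{K(n)}\,\zeta(n)=y(n)(1-\alpha(n)/2)$, which equals $\tau-y(n)\eta(n)/2$. ∎

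## Appendix C: Proofs for Sections 5 and 6

### Proof of Theorem 3

For fixed $h$, we have $\alpha(h)\to0$ as $P\to\infty$. So $h^*\to\infty$. Then $\alpha(h^*)=\eta(h^*)\to0$, and hence $M(h^*)\to\infty$. Therefore
$$\frac{\sigma}{2\sqrt{h^*}}\sim\eta(h^*)=\alpha(h^*)\sim\frac2{M(h^*)^2}\sim\frac1{\log(P/h^*)},$$
which gives $h^*\sim\frac{\sigma^2}4\log^2P$. Choose $P_0$ so that $M(h^*)\ge M_0$ for all $P\ge P_0$, and let $q_0=\bar\Phi(m^{-1}(M_0))$.

In all three cases, Lemma 2 applies to every group with $n=C/k$. In case (a), the capacity constraint ensures that $h^i_t\le n$. In cases (a) and (b), we have $s=0$. In case (c), we have $Gn=C$ and $s\le\alpha(n)<2$. Summing (4) over the groups and integrating gives
$$\text{output on }[0,T]\le Cy(n)T+B-\int_0^T\Big[y(n)\Big(1-\frac s2\Big)\Big(C-\sum_ih^i_t\Big)+\sum_i\Gamma(h^i_t,K^i_t)\Big]dt. \tag{19}$$
The integrand is a continuous nonnegative function of the configuration $(h^i,K^i)_{i\le G}$, and it tends to $\infty$ as any $K^i\to1$. It can vanish only if every group is at $(n,K(n))$ or $(0,0)$ and the intensities sum to $C$. By compactness, it is at least some $c_\delta>0$ at the times counted by $T_\delta$. This proves (5).

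Hiring the top fraction $n/P$ from $k$ groups attains $Cy(n)$, by Lemma 1. For finite $d$, these hiring decisions are independent Bernoulli variables. On any fixed horizon, they therefore respect the capacity constraint with probability tending to one.

For the last claim, apply Lemma 2 with $n=h^*$. Then $s=0$, so (19) holds for every $C$. Hiring at intensity $h^*$ from $\lfloor C/h^*\rfloor$ groups yields long-run output at least $(C-h^*)y^*$. So on an optimal path, the long-run average of $\sum_i\Gamma(h^i_t,K^i_t)$ is at most $h^*y^*$. Outside the $\delta$-neighborhoods of $(h^*,K(h^*))$ and $(0,0)$, the function $\Gamma$ is at least some $c'_\delta>0$ that does not depend on $C$ or $G$. Hence, on average, at most $B_\delta=h^*y^*/c'_\delta$ groups lie outside both neighborhoods. At most $C/(h^*-\delta)$ groups lie in the first. ∎

### Proof of Proposition 2

Apply Lemma 2 to every group with size $P$ and $n=C$. A group of size $P_i<P$ has output rate $\sqrt K\,b_{P_i}(h)$, where the subscript shows the size used to define $b$. For that group, we may therefore add $\sqrt K\,(b_P(h)-b_{P_i}(h))$ to $\Gamma$. The added term is positive when $h,K>0$, so the resulting function vanishes only at $(0,0)$.

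Hiring only from group 1 attains $Cy(C)$. By (19), an optimal path has average total intensity tending to $C$, and it keeps every smaller group near $(0,0)$ for all but $o(T)$ time. ∎

### Proof of Proposition 3

Apply Lemma 2 with $n=h^*$. From ignorance, $F(0,z)=\log(1+z)$, so $\Psi_0=0$. Jensen's inequality gives $\Psi_t\le-\omega(K_t)$, where
$$\omega(K)=\max_{0\le z\le1}\Big\{\tfrac12\log(1+2z)-\log\big(1+z(1-K)\big)\Big\}$$
is continuous, nonnegative, and positive for $K>0$. Multiplying (4) by $e^{-rt}$ and integrating by parts gives
$$\int_0^\infty e^{-rt}\big[\sqrt{K_t}\,b(h_t)-y^*h_t\big]dt\le-\int_0^\infty e^{-rt}\big[\Gamma(h_t,K_t)+\kappa r\,\omega(K_t)\big]dt .$$
The last bracket is positive whenever $h>0$. It is at least $ch$ for some $c>0$: for small $h$ by (16), and for the remaining $h$ by compactness.

Discounted profit is therefore at most $(y^*-\tau-c)\int_0^\infty e^{-rt}h_t\,dt$. This is negative when $\tau>y^*-c$ and total hiring is positive. From $g^{h^*}$, the intensity $h^*$ earns the constant flow $h^*(y^*-\tau)>0$. ∎
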